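# The Edge of a Non-Hermitean Spectrum in a Weakly Disordered Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the averaged density of eigenvalues near the right-hand tip of the spectrum of the two dimensional Hatano–Nelson Hamiltonian, in the limit of large volume followed by weak disorder. The hopping is between nearest neighbors, with any fixed non-zero non-hermiticity. The site energies are $\epsilon w_x$, where the $w_x$ are independent copies of a bounded real variable with a bounded density, mean zero and variance one. In a window of size $\epsilon^4$ about an explicit point $E_c$, the density is given, in the sense of weak convergence after rescaling, by
$$\frac{1}{2\pi\sqrt{\epsilon^4+2\pi^2D^2\,(E_c-\operatorname{Re}z)}}$$
to the left of $E_c$ and by zero to the right. Here $D$ is an explicit function of the hopping amplitudes. The divergence of the clean density thus becomes a jump, whose height does not depend on the hopping.

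## 1. Introduction

Hatano and Nelson [1] introduced a non-hermitean Hamiltonian to describe vortex lines pulled off columnar defects by a transverse field. For a bulk superconductor the relevant dimension is two, and the operator is
$$(H\psi)(x)=\sum_{e=\pm e_1,\pm e_2}p(e)\,\psi(x+e)+\epsilon w_x\psi(x),\qquad x\in(\mathbb Z/N\mathbb Z)^2. \tag{1}$$
Usually one writes $p(\pm e_1)=\frac t2e^{\pm h}$ and $p(\pm e_2)=\frac{t'}2e^{\pm h'}$. We assume only that
$$p\ge0,\qquad p(e_1)>p(-e_1),\qquad p(e_2)>0 .$$
Up to lattice symmetries this covers all $t,t'>0$ and $(h,h')\ne0$,as well as the "one way" limits. The real variables $w_x$ are independent, identically distributed and bounded. They have a bounded density, mean zero and variance one.

Put $v_i=p(e_i)-p(-e_i)$ and $b_i=p(e_i)+p(-e_i)$, and let
$$E_0=b_1+b_2,\qquad D^2=b_2v_1^2+b_1v_2^2 .$$
Without impurities the eigenvalues fill a region whose rightmost point is $E_0$. Their density has an inverse square root divergence there. We ask what the impurities do to it.

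The one dimensional spectrum is well understood [3]. Zee [2] sought exact results in higher dimensions. For Cauchy disorder he proposed a displaced copy of the clean density, together with a "ridge" on the real axis. The Cauchy average behind this proposal is, however, justified only outside a horizontal strip containing the spectrum [4]. Nelson and Shnerb [5] argued that the band edge is governed by the noisy Burgers equation and should be universal. We prove this universality in two dimensions and compute the scaling function.

Let $g(x)$ be the expected time spent at $x\in\mathbb Z^2$ by the walk that starts at $0$ and jumps with rates $p(e)$. It is finite because of the drift. With $g_0=g(0)$, define
$$E_*=E_0+\epsilon^2g_0+\epsilon^3g_0^2\,\mathbb Ew^3+\epsilon^4\Big[g_0^3(\mathbb Ew^4-3)+\sum_xg(x)^2g(-x)\Big],\qquad E_c=E_*-\frac{\epsilon^4}{24D^2}. \tag{2}$$
Let $\rho_{N,\epsilon}$ be the averaged eigenvalue distribution of (1), with total mass one.

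**Theorem.** *Under these assumptions, for every continuous $F$ of compact support in $\mathbb C$,*
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\left|\epsilon^{-6}\!\int F\Big(\frac{E_c-z}{\epsilon^4}\Big)\rho_{N,\epsilon}(dz)-\int_{x>0}\frac{F(x+iy)\,dx\,dy}{2\pi\sqrt{1+2\pi^2D^2x}}\right|=0. \tag{3}$$

In the original units the density jumps by $1/(2\pi\epsilon^2)$, whatever the hopping. There is no ridge at this order, since the real eigenvalues in the window carry mass $o(\epsilon^6)$. As a check, the double one way model of [2] has $D^2=2$, and for large $x$ formula (3) matches the edge of its clean density $1/(\pi^2r\sqrt{4-r^2})$. The theorem does not exclude rarer eigenvalues beyond $E_c$, and it does not cover Cauchy disorder.

Near the edge, $\det(z-H)$ is dominated by disjoint lines winding around the torus. We show that, up to a harmonic term, its rescaled logarithm tends to $U=U_1$, where
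$$U_\beta(\mu)=\max_{\varrho\ge0}\Big[\Big(\mu-\frac{\beta^4}{24}\Big)\varrho-\frac{\beta^2\varrho^2}2-\frac{\pi^2\varrho^3}6\Big]. \tag{4}$$
This is the free energy that the replica calculations of Kardar and of Emig and Kardar [6] predict for directed lines in a random medium. For one and two lines on a cylinder see [7], and for related work on many lines see [10].

Sections 2 and 3 derive the form of (4) that we need. Sections 4 and 5 carry it over to (1), where paths can turn back, the energy is complex, and the terms of the determinant can cancel.

We shall use the following elementary fact. Let $\xi_1,\dots,\xi_r$ be independent copies of a real variable with a bounded density and $\mathbb E\log(1+|\xi|)<\infty$. If $P$ is a complex polynomial, affine in each variable, then
$$\mathbb E\log|P(\xi)|\ge\log|\text{any coefficient of }P|-Cr. \tag{5}$$
Indeed, $|c|\le(1+|\xi|)\max(1,|\xi-c|)$ gives $\mathbb E\log|\xi-c|\ge\log_+|c|-C$, and we iterate.

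## 2. A Solvable Gas of Lines

On the cylinder $\mathbb Z^2/(n,-n)\mathbb Z$, call $x_1+x_2$ the time. A line steps by $e_1$ or $e_2$ and collects an independent random factor $\xi_x/2$ at each site. Let $\Lambda_k$ be the exponential growth rate, per step, of the total weight of $k<n$ disjoint lines. Any two configurations can be joined in a bounded time, so prescribing the endpoints does not change the rate.

**Proposition 1.** *Fix $k,L,\beta$. Put $a=L/n$ and $\xi_x=1\pm\frac12\beta\sqrt a$, with fair signs. As $n\to\infty$,*
$$\frac4{a^2}\Lambda_k\to\lambda_k(L,\beta)=-\frac{\beta^4k}{24}-\frac{\beta^2k^2}{2L}-\frac{\pi^2k(k^2-1)}{6L^2}.$$

We first take the weights $\xi_x/2=1/\gamma_x$ of [8], where $\gamma_x$ has density $\gamma^{\theta-1}e^{-\gamma}/\Gamma(\theta)$. We claim that
$$\Lambda_k=-\frac1n\frac{d\log\mathcal Z}{d\theta},\qquad \mathcal Z=\int_{\mathbb R^k}\prod_j|\Gamma(\tfrac\theta2+iu_j)|^{2n}\prod_{i<j}(u_i-u_j)\sinh\pi(u_i-u_j)\,du. \tag{6}$$
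The proof constructs a stationary state. Its local moves are those of geometric RSK [9], and its potential is modeled on the superpotential of the Grassmannian [11].

**The state.** Consider $\mathbb R^k$-valued solutions of
$$\gamma_xf(x)=f(x-e_1)+f(x-e_2),\qquad f(x+(n,-n))=(-1)^{k-1}f(x).$$
By the Lindström–Gessel–Viennot lemma, their equal-time $k\times k$ minors evolve by the transfer matrix of $k$ disjoint lines.

A *flag* is a sequence $\Phi_0=1$, $\Phi_j=c_1\wedge\dots\wedge c_j$, where the $c_j$ form a basis of $\mathbb R^k$. We identify top forms with numbers. East and north steps act on flags by
$$\Phi_j(x)=\Phi_{j-1}(x-e_1)\wedge f(x),\qquad \Phi_j(x)=f(x)\wedge\Phi_{j-1}(x-e_2).$$
Write $W=x-e_1$, $S=x-e_2$ and $O=x-e_1-e_2$. The two rules agree around a square, since for $j\ge2$ both give $f(W)\wedge\Phi_{j-2}(O)\wedge f(S)/\gamma_x$.

Given a reference flag $\Xi$, put $\tau_j(x)=\Xi_{k-j}\wedge\Phi_j(x)$. Then
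$$\gamma_x\tau_j(x)\tau_{j-1}(O)=\tau_j(W)\tau_{j-1}(S)+\tau_{j-1}(W)\tau_j(S). \tag{7}$$
For $j=1$ this is the equation for $f$. For $j\ge2$ it is the Plücker relation $[13][24]=[12][34]+[14][23]$. The four vectors are the last factor of $\Xi_{k-j+1}$, then $f(W)$, the last factor of $\Phi_{j-1}(O)$, and $f(S)$.

A *state* assigns flags to a hook $x_0,\dots,x_{2n}$, which runs $n$ steps east and then $n$ steps south. Neighboring flags obey the step rules, and $\Phi_j(x_{2n})=(-1)^{j(k-1)}\Phi_j(x_0)$. Take $\Xi=\Phi(x_0)$, so that
$$\tau_j(l):=\tau_j(x_l)=\Phi_j(x_l)\wedge\Phi_{k-j}(x_{2n}).$$
The two arms of the hook are therefore mirror images. Our homogeneous coordinates are $\tau_0=\Phi_k(x_0)$ and the $\tau_j(l)$ with $1\le j\le k$ and $j\le l\le2n-j$. They include every $\Phi_k(x_l)$, because $\tau_j(j)=\Phi_k(x_j)$ and similarly on the other arm.

All positive values of the coordinates occur. Along either arm, each new vector is found by solving a triangular linear system. This gives two flags at $x_n$ with the same $\tau_j$. By Gauss decomposition they differ by a unipotent map fixing $\Phi(x_0)$, which we apply to one arm.

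**Adding a row.** Raise the hook by $e_2$, using $n$ fresh variables $\gamma_x$. For each new site define
$$\hat\gamma_x=\gamma_x\,\frac{\Phi_k(x)\Phi_k(O)}{\Phi_k(W)\Phi_k(S)}.$$
We show that $(\tau,\gamma)\mapsto(\tau',\hat\gamma)$ is a bijection of the positive orthant which preserves Lebesgue measure in logarithmic coordinates. It suffices to change one variable at a time, multiplying it or its inverse by a positive function of the others.

First move the reference flag to $x_0+e_2$, a periodic copy of $x_{2n-1}$. Call the new minors $\tau^+$. For $1\le j<k$, the Plücker relation gives
$$\tau_j^+(l)\,\tau_j(l+1)=\tau_j^+(l+1)\,\tau_j(l)+\tau^+_{j-1}(l_-)\,\tau_{j+1}(l_+).$$
Here $(l_-,l_+)$ is $(l,l+1)$ if $l<n$, and $(l+1,l)$ otherwise. The four vectors are $f(x_0+e_2)$, the last factor of $\Phi_{k-j}(x_0)$, and the two by which $\Phi_j(x_l)$ and $\Phi_j(x_{l+1})$ differ.

For increasing $j$, and for $l$ decreasing from $2n-2-j$ to $j$, exchange $\tau_j(l+1)$ for $\tau_j^+(l)$. The starting values $\tau_0^+=\Phi_k(x_{2n-1})$ and $\tau_j^+(2n-1-j)=\Phi_k(x_{2n-1-j})$ are already coordinates.

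Next treat $x=x_l+e_2$ for $l=1,\dots,n$. Use (7) to exchange $\tau^+_{j-1}(O)$ for $\tau_j^+(x)$ when $2\le j\le\min(k,l)$. Then exchange $\Phi_k(O)$ for $\hat\gamma_x$, and $\gamma_x$ for $\tau_1^+(x)$. The boundary value $\tau_l^+(W)$ is zero if $l<k$ and is $\Phi_k(W)$ if $l=k$, so the right side of (7) is always positive. We are left with the coordinates of the new state and the $\hat\gamma_x$.

**The potential.** Put $r_j=\tau_j/\tau_{j-1}$. On the first arm define
$$\mathcal F=\frac1{r_k(k)}+\sum_{j\le k}\sum_{l=j+1}^n\frac{r_j(l-1)}{r_j(l)}+\sum_{j<k}\sum_{l=j+1}^n\frac{r_{j+1}(l)}{r_j(l-1)}.$$
Let $\mathcal W$ be the sum of $\mathcal F$ and its mirror image. We claim that, with the $r_j$ computed from a *generic* reference flag,
$$\mathcal W=\sum_{x\to x'}\ \sum_{j=1}^k\frac{r_j(x)}{r_j(x')}, \tag{8}$$
where the edges of the hook are oriented east or north.

On the first arm write $\Phi_j(l)=f_{l-j+1}\wedge\dots\wedge f_l$, choosing $f_{1-k},\dots,f_0$ suitably. Let $\partial\Phi_j(l)$ be this product with its first factor replaced by $f_{l-j}$. Put
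$$B_j(l)=\frac{\Xi_{k-j}\wedge\partial\Phi_j(l)}{\tau_j(l)},\qquad B_0=0,\qquad d_l=B_k(l).$$
The number $d_l$ does not depend on $\Xi$. By the Plücker relation,
$$r_j(l-1)/r_j(l)=B_j(l)-B_{j-1}(l-1).$$
So this arm contributes $\sum_{l=1}^nd_l+\sum_{j<k}[B_j(n)-B_j(0)]$ to the right side of (8).

Now take $\Xi=\Phi(x_0)$. The same identity holds for $l\ge j$. At $l=j$ its left side is zero if $j<k$, and is $1/r_k(k)$ if $j=k$. With $A_j(l)=\partial\Phi_{k-j}(0)\wedge\Phi_j(l)/\tau_j(l)$, the Plücker relation also gives
$$r_{j+1}(l)/r_j(l-1)=A_j(l-1)-A_j(l),\qquad A_j(j)=d_j .$$
Hence $\mathcal F=\sum_{l=1}^nd_l+\sum_{j<k}[B_j(n)-A_j(n)]$.

Mark the mirror objects by tildes. At either corner, number the vectors so that the last has index zero. For $j<k$ we have $f_{-j}\wedge\Phi_j=\Phi_j\wedge\tilde f_{-j}$, so $f_{-j}-(-1)^j\tilde f_{-j}$ lies in the span of $\Phi_j$. Therefore $(\partial+\tilde\partial)\Phi_j=\chi_j\Phi_j$ for some number $\chi_j$. Adding the arms, both sides of (8) equal
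$$\sum_l(d_l+\tilde d_l)+\sum_{j<k}[\chi_j(x_n)-\chi_j(x_0)].$$
This proves (8).

At a new site put $q_j=\gamma_x\tau_j(x)\tau_j(O)/(\tau_j(W)\tau_j(S))$. By (7), the two edges entering $x$ contribute $q_{j-1}$ to the $j$th term of (8), and the two edges leaving $O$ contribute $q_j$. Since $q_0=\gamma_x$ and $q_k=\hat\gamma_x$,
$$\mathcal W'+\sum\hat\gamma_x=\mathcal W+\sum\gamma_x .$$
Also $R=\Phi_k(x_0)/\Phi_k(x_n)$ satisfies $R'\prod\hat\gamma_x=R\prod\gamma_x$. It follows that the measure $R^\theta e^{-\mathcal W}\prod d\log r_j(l)$ is stationary.

**The growth rate.** Fix $y_j=r_j(n)$, integrate $e^{-\mathcal F}$ over the rest of one arm, and multiply by $\prod y_j^{-\theta/2}$. The result is the generalized Whittaker function $\Psi(y)$ of [9, (2.11)].

By [9, Corollaries 3.5 and 3.8], $\Psi$ is square integrable and has Whittaker transform $\prod_j\Gamma(\theta/2+iu_j)^n$. This transform is an isometry when the spectral measure is a constant times $\prod_{i\ne j}\Gamma(iu_i-iu_j)^{-1}du$ [9, Section 2]. So the stationary measure has mass $\|\Psi\|^2=\text{const}\cdot\mathcal Z$. After normalizing it, $\mathbb E\log R=d\log\mathcal Z/d\theta$.

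In $n$ rows the base point moves to a copy of $x_n$, and $\log\Phi_k$ at the base increases by $-\log R$. By the ergodic theorem its growth rate has the mean stated in (6).

Up to a bounded number of factors $\gamma_x$, $\Phi_k$ is an equal-time minor of $f$. This minor is a polynomial in the $1/\gamma_x$ of one fixed early time, affine in each. Every non-zero coefficient grows at the rate $\Lambda_k$. By (5) so does the minor, in probability. This proves (6).

**Weak disorder.** Normalize the weights to $\xi_x=(\theta-1)/\gamma_x$, and let $\theta\sim4/(\beta^2a)$. We have
$$\operatorname{Re}\frac{\Gamma'}\Gamma\Big(\frac\theta2+iu\Big)-\log\frac{\theta-1}2=\frac{1/6+2u^2+o(1)}{\theta^2},\qquad \left|\frac{\Gamma(\theta/2+iu)}{\Gamma(\theta/2)}\right|^{2n}\to e^{-bu^2/2},$$
with $b=\beta^2L$. The product formula for $\Gamma$ bounds these two expressions by $C(1+u^2)/\theta^2$ and $\exp[-cn\min(u^2/\theta,|u|)]$. So we may pass to the limit in (6).

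Expand the product of hyperbolic sines as a determinant of exponentials. The Vandermonde polynomial is harmonic, so the Gaussian integral is a constant times
$$b^{-k^2/2}\exp[\pi^2k(k^2-1)/(6b)].$$
Thus $\sum u_j^2$ has mean $k^2/b+\pi^2k(k^2-1)/(3b^2)$. This gives the limit $\lambda_k$ for these weights.

Finally, the total weight of the lines is affine in each $\xi_x$, with non-negative coefficients. For both of our weight distributions, Taylor's formula gives
$$\mathbb E\log(1+P(\xi-1))=-\tfrac12P^2\operatorname{Var}\xi\,(1+o(1)),$$
uniformly for $0\le P\le1$. Replace the weights one at a time. The rate for the two-valued weights then lies between the rates for $\theta=4(1\pm\delta)/(\beta^2a)$. Letting $\delta\to0$ proves Proposition 1.

## 3. Lines in a Box

Let $Z_T(x,y)$ be the propagator of the stochastic heat equation $\partial_tZ=\frac12\partial_x^2Z+\beta\dot{\mathsf W}Z$, where $\dot{\mathsf W}$ is space-time white noise. Write $Z^L_T$ for its version on $[0,L]$ with absorbing walls, and $Z_T^{\rm circ}$ for its version on a circle of length $L$.

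We use the convergence criterion of [13, Theorem 2.3]. Consider multilinear polynomials in independent, identically distributed variables of mean zero and variance one. If their rescaled kernels converge in $L^2$, and their terms of high degree are uniformly small in mean square, then they converge jointly in law to the corresponding Wiener series.

As in [12], this shows that the one-line propagators of Proposition 1 converge to $Z^{\rm circ}$. The space step is $a$, the time step is $a^2/4$, and the frame moves with the lines. With walls they converge to $Z^L$. The convergence holds pointwise and in $L^2(dx\,dy)$, in law and with second moments.

The limits have the semigroup property, are symmetric in law under $x\leftrightarrow y$, and satisfy $\mathbb EZ_T^4\le C_T(\mathbb EZ_T)^4$ uniformly in $L\ge1$. On $\Delta_k=\{0<x_1<\dots<x_k<L\}$, the minors $K_T(x,y)=\det[Z_T^L(x_i,y_j)]$ inherit from the lattice the bounds
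$$0\le K_T(x,y)\le\prod_iZ^L_T(x_i,y_i).$$

For an operator with singular values $s_j$, put $\mathsf S(M)=\sum_j\log_+s_j$. Since $e^{\mathsf S(M)}=\max_k\|\wedge^kM\|$, we have $\mathsf S(MM')\le\mathsf S(M)+\mathsf S(M')$. The Hoffman–Wielandt inequality gives, in Hilbert–Schmidt norms,
$$|\mathsf S(M)-\mathsf S(M')|\le\|M-M'\|_2(\|M\|_2+\|M'\|_2). \tag{9}$$
For starting points in $[0,L]$, the kernels $Z_T-Z_T^L$ and $Z_T^{\rm circ}-Z_T^L$ are non-negative. Their mean integrals are $O_T(1)$, and those of their fourth powers are $O_T(L)$. Their mean square norms are therefore $o(L)$. By (9), the walls change $\mathbb E\mathsf S$ by $o(L)$ at fixed $T$.

**Proposition 2.** *Let $\beta=1$ and $\mu\in\mathbb R$. With $T$ running through the odd integers,*
$$\limsup_{T\to\infty}\limsup_{L\to\infty}\frac1{LT}\,\mathbb E\mathsf S(e^{\mu T}Z_T^L)\le U(\mu). \tag{10}$$
*For any $c,\delta>0$ there are $T,L$ and $k\ge0$ such that*
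$$\frac{k!}{L^k}\,(ce^{\mu T})^k\iint_{\Delta_k^2}e^{\mathbb E\log K_T}\ \ge\ e^{LT(U(\mu)-\delta)}. \tag{11}$$

The proof uses two inequalities. First, let $M_1,\dots,M_r$ be identically distributed non-negative matrices indexed by a finite set $\mathcal I$. Put $\Theta(I,J)=\exp\frac12\mathbb E\log[M_1(I,J)M_1(J,I)]$. Then
$$\max_{I,J}\mathbb E\log(M_1\cdots M_r)(I,J)\ge r\log\frac{\sum\Theta}{|\mathcal I|}-\log|\mathcal I|. \tag{12}$$
To see this, take the stationary Markov chain whose consecutive pairs have law $\pi\propto\Theta$. Apply Jensen's inequality, conditionally on its endpoints. If $h(\pi)$ is the entropy of $\pi$, the conditional entropy of the chain is at least $r(h(\pi)-\log|\mathcal I|)-\log|\mathcal I|$. This gives (12).

Second, we use Borell's reverse hypercontractive inequality [14]. If $P$ is multilinear and non-negative on $\{\pm1\}^r$, then for fair signs $\sigma$ and $0<s<1$,
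$$\mathbb E\log P(\sqrt{1-s}\,\sigma)\ge s^{-1}\log\mathbb EP(\sigma)^s .$$
The lattice minors are such polynomials. Writing $\beta'=\beta\sqrt{1-s}$, we obtain
$$\mathbb E\log K_T^{\beta'}\ge s^{-1}\log\mathbb E(K_T^\beta)^s. \tag{13}$$
This holds on the lattice, and in the limit by Fatou's lemma and the bounded first moments.

Now fix $s$ and $\beta$, and define
$$Q(T)=\sup_{k\ge0}\frac{k!}{L^k}e^{\mu kT}\iint_{\Delta_k^2}(\mathbb EK_T^s)^{1/s}\ \ge1 .$$
Combine the $e^{\mu kT}K_T$ into one kernel $\mathcal K_T$ on $\bigsqcup_k\Delta_k$, a space of volume $e^L$. Put $a_q(T)=\mathbb E\log\|\mathcal K_T\|_{L^q}$. We have the following bounds.

- By Hölder's inequality, $\mathbb E\mathsf S(e^{\mu T}Z^L_T)\le a_2(T)\le a_4(T)+L$.
- By the inequalities of Jensen and Hölder, $a_s(T)\le\log Q(T)+CL$.
- The product bound on $K$ gives $\|\mathcal K_T\|_4^4\le\exp\big(e^{4\mu T}\iint(Z_T^L)^4\big)$, so $a_4(T)\le C_TL$.
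- Splitting off a unit of time at each end gives $a_4(T+2)\le a_{4/3}(T)+2a_4(1)$.

Interpolating $L^{4/3}$ between $L^s$ and $L^4$, we find $\alpha\in(0,1)$ such that
$$a_4(T+2)\le(1-\alpha)a_4(T)+\alpha\log Q(T)+CL. \tag{14}$$
The constants $\alpha$ and $C$ do not depend on $T$ or $L$.

Lines confined by walls are among the lines on the cylinder. So (12), the lattice form of (13), and Proposition 1 give
$$\log Q(T)\le T\max_k[\mu k+\lambda_k(L,\beta')]\le TL\,U_{\beta'}\Big(\mu+\frac{\pi^2}{6L^2}\Big).$$
Insert this in (14) with $\beta=1$, and finally let $s\to0$. This proves (10).

For (11), choose $\beta$ so that $\beta'=1$. For odd $k$ the transfer matrix of the lines is the $k$th exterior power of the periodic one-line matrix. Subadditivity and Proposition 1 give
$$TL\,U_\beta(\mu)-o(L)\le\mathbb E\mathsf S(e^{\mu T}Z_T^{\rm circ})\le a_4(T)+L+o(L).$$
Suppose that $\log Q(T)\le TL(U_\beta(\mu)-\delta/2)$ for all $T\ge T_0$ and $L\ge1$. Then (14) contradicts the last display, on taking $T$ large and then $L$ large. So the supposed bound fails for arbitrarily large $T$.

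Now use (13), with $s$ small. To absorb the factor $c^k$, run the argument at a slightly smaller value of $\mu$. This proves (11).

## 4. Continuum Limit

We return to (1). Put $p_\pm=p(\pm e_1)$ and
$$\eta=\epsilon^4/D^2,\qquad z=E_*-\eta\zeta,\qquad a=v_1\sqrt\eta/D,\qquad m=\lfloor v_1T/\eta\rfloor .$$
Throughout, $\zeta$ stays in a compact set. Give the site $x$ the time $\eta x_1/v_1$ and the position $a(x_2-x_1v_2/v_1)$. Let $V\ge0$ be a bounded continuous function of position.

On $\mathbb Z^2$, define $G(x,y)$ as the sum over walks from $x$ to $y$. Each step carries a factor $p(e)$, and each visit to $u$ a factor $(z-\epsilon w_u+\eta V_u)^{-1}$. Replacing the latter by $(E_0-C\epsilon)^{-1}$ gives a majorant $\bar G(y-x)$.

For small $\kappa$ we have $\sum_ep(e)e^{-\kappa e\cdot e_1+c\kappa}\le E_0-v_1\kappa/2$. Hence
$$\sum_u\bar G(u)\,e^{-\kappa u_1+c\kappa|u|}\le C/\kappa\qquad(C'\epsilon\le\kappa\le\kappa_0). \tag{15}$$
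The same bound holds with the length of the walk in place of $|u|$. In particular the sums converge, and closed walks have exponential tails in their length.

Write $G_{i,j}$ for the block of $G$ from column $x_1=i$ to column $x_1=j$. Let $Z^V$ be the propagator with $\beta=1$ and killing rate $V$.

**Proposition 3.** *As $\epsilon\to0$, the kernel $v_1a^{-1}G_{0,m}$ converges in law to $e^{\zeta T}Z_T^V$ in $L^2([0,L]\times\mathbb R)$, together with its mean square norm. The convergence is locally uniform in $\zeta$. Shifting either endpoint by a fixed lattice vector changes the kernel by $o(1)$ in mean square.*

Fix a source $o$ in column $0$, and put $\phi=G(o,\cdot)$ and $\sigma=E_*-E_0$. The resolvent identity reads
$$\phi=\big[\delta_o+(\epsilon w-\sigma)\phi+\eta(\zeta-V)\phi\big]*g. \tag{16}$$

Let $g_t$ be the restriction of $g$ to column $t$. For $t\ge0$ it is the restriction to column $0$ convolved with $t$ independent first-passage displacements. These are aperiodic, with mean $v_2/v_1$ and variance $D^2/v_1^3$. Therefore
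$$\|g_t\|_1=1/v_1,\qquad \|g_t\|_2^2\le C(1+t)^{-1/2},$$
and $v_1a^{-1}g$ obeys the local central limit theorem with the standard heat kernel. For $t<0$ both norms decay exponentially.

Put $\ell=\lceil\log^2\epsilon\rceil$ and fix a large $M$. For a random field $f$ define
$$\|f\|_*=\sup_t\ \varpi(t)\Big(\mathbb E\sum_{x_1=t}|f(x)|^2\Big)^{1/2},\qquad \varpi(t)=\begin{cases}(1+t)^{1/4}e^{-M\eta t-(t-m)_+/\ell},&t\ge0,\\ e^{|t|/\ell},&t<0.\end{cases}$$
By (15), $\|\phi\|_*$ is finite. Summing the bounds on $g_t$ gives $\|g\|_*\le C$ and
$$\|f*g\|_*\le\frac C{M\eta}\|f\|_*,\qquad\qquad \|f*g\|_*\le\frac C{(M\eta)^{1/4}}\|f\|_*\ \text{ if the }f(x)\text{ are orthogonal}. \tag{17}$$

**Repeated scattering.** Given $x$, let $G^x$ and $\phi^x$ be computed with $w_u$ set to zero in the half plane $u_1>x_1-\ell$. Put $\phi^\circ(x)=\phi^x(x)$. Expand $(\epsilon w_x-\sigma)\phi(x)$ in the removed variables, through order $\epsilon^4$.

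A term with $j$ propagators, including the remainder, is controlled by the kernel $\bar G^{*j}(u)1_{u_1<\ell}$. By (15) this has mass at most $C\ell^j$ and decays exponentially beyond distance $C\ell$. So we may keep only scattering sites within $C\ell$ of $x$. The total error has norm $O(\epsilon^5\ell^C)\|\phi\|_*$. Likewise $\|\phi-\phi^\circ\|_*\le C\epsilon\ell^C\|\phi\|_*$.

Average over the removed variables, and write $\mathsf g=G^x(x,x)$. To this order the result is
$$\begin{aligned}&\phi^x(x)\Big[\epsilon^2\mathsf g+\epsilon^3\mathsf g^2\mathbb Ew^3+\epsilon^4\mathsf g^3(\mathbb Ew^4-3)+\epsilon^4\sum_uG^x(x,u)G^x(u,u)G^x(u,x)-\sigma\Big]\\&\quad+\epsilon^4\sum_u\phi^x(u)G^x(u,x)^2G^x(x,u)+\epsilon^2(\epsilon^2\mathsf g-\sigma)\sum_u\phi^x(u)G^x(u,u)G^x(u,x).\end{aligned}$$
Closed walks at $x$ of length less than $\ell$ see no disorder, so
$$\mathsf g=g_0-\epsilon^2g_0\sum_ug(u)g(-u)+O(\epsilon^3).$$
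This correction cancels the sum inside the bracket. The last term of the average is of order $\epsilon^5\ell^C$.

Put $q(u)=g(u)^2g(-u)$, which decays exponentially. By (2),
$$(\epsilon w-\sigma)\phi=\epsilon w\phi^\circ+\epsilon^4\big(\phi*q-\phi\textstyle\sum q\big)+Y+Y'. \tag{18}$$
Here $\|Y'\|_*\le C\epsilon^5\ell^C\|\phi\|_*$. The field $Y$ collects the centered terms of order two and higher, and $\|Y\|_*\le C\epsilon^2\ell^C\|\phi\|_*$.

Suppose that $x_1'\le x_1$ and $|x-x'|>2C\ell$. Then $Y(x')$ does not involve the variables over which $Y(x)$ is centered. So $Y$ splits into $O(\ell^2)$ orthogonal families. By (17), $Y$ and $Y'$ contribute $o(1)\|\phi\|_*$ to (16).

So does the term containing $q$, because the $\ell^1$ norm of $q*g-g\sum q$ on column $t$ tends to zero as $t\to\infty$. Finally, the variables $w_x\phi^\circ(x)$ are orthogonal. Hence
$$\|\phi\|_*\le C+(CM^{-1/4}+o(1))\|\phi\|_*,$$
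and $\|\phi\|_*\le C$ once $M$ is large.

**The limit.** Split $g=g^++g^-$, where $g^+$ is the part on positive columns. Define
$$\tilde\phi=\big[\delta_o+(\epsilon w+\eta(\zeta-V))\tilde\phi\big]*g^+ .$$
The kernel $g^-$ decays exponentially. Except in the source term, it contributes only $O(\epsilon)$ to (16) after the substitution (18). Subtracting the two equations and using (17) again gives
$$\|\phi-\delta_o*g^--\tilde\phi\|_*\to0 .$$

Iteration writes $\tilde\phi$ as a time-ordered multilinear series, with geometrically small tails by (17). Its kernels converge in $L^2$ by the local limit theorem. Nearly coincident times contribute little, since $t^{-1/2}$ is integrable. This convergence holds in the endpoint variables too, so the criterion quoted in Section 3 gives convergence in law in $L^2$.

A site has rescaled area $a\eta/v_1$, so the limiting noise strength is $\epsilon\sqrt{a/(v_1\eta)}=1$. Fixed shifts of the endpoints do not change the limiting kernels. This proves Proposition 3.

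**Minors in a block.** Now let $\zeta=\mu$ be real. Put $n=\lfloor L/a\rfloor$ and
$$B=\{1\le x_1\le m,\ \ 0\le x_2-x_1v_2/v_1<n\}.$$
Let $G_B$ be the sum over walks inside $B$, with $V=0$. Let $I$ and $J$ be sets of $k$ sites in the first and last columns.

Expand the complementary minor of $z-H_B$ into paths and cycles. Planarity allows only the order-preserving connection of $I$ to $J$. We obtain Fomin's formula [15] in the form
$$\det G_B(I,J)=\sum_\Gamma\operatorname{wt}(\Gamma)\exp\sum_{\omega\text{ meets }\Gamma}\frac{\operatorname{wt}(\omega)}{|\omega|}. \tag{19}$$
Here $\Gamma$ runs over families of disjoint self-avoiding paths from $I$ to $J$. The $\omega$ are rooted closed walks in $B$, with one site factor per step. Each term is log-convex in $w$, so $\log\det G_B(I,J)$ is convex.

**Proposition 4.** *Let $c_0=(1-p_-/p_+)^2/v_1$, and let $I,J$ discretize $x,y\in\Delta_k$. Then*
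$$\mathbb E\log\det[a^{-1}G_B(I,J)]\ge k\log c_0+\mu kT+\mathbb E\log K_T(x,y)-o(1),$$
*where the error tends to zero in measure on $\Delta_k^2$.*

We first show that $a^{-1}G_B$, between the end columns, converges in law in $L^1$ to $c_0e^{\mu T}Z^L_T$.

Start from Proposition 3 and remove, by inclusion and exclusion, the walks that visit column $0$ or column $m+1$. Cut these at their first visit to the former and their last visit to the latter. By (15), the short end pieces converge to clean, exponentially decaying kernels, each of mass $p_-/p_+$. Walks that cross the whole slab backwards are negligible. This produces the factor $(1-p_-/p_+)^2$.

For the side walls, take $V=0$ on $[0,L]$ and use the Feynman–Kac formula for the clean walk $X$. The total weight of walks from a given site to the last column of $B$ is an integral over the path and its duration $\tau$. The measure $\mathcal Q$ in this integral has mass at most $1/v_1$. Apart from $V$, the averaged integrand is
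$$\mathcal E=\mathbb E\exp\Big[\epsilon\int_0^\tau w_{X_s}\,ds-(z-E_0)\tau\Big].$$

Now $\mathcal E^2$ is the same quantity for the disorder $w+w'$, with $w'$ an independent copy, at the energy $E_0+2(z-E_0)$. By (2) this energy is within $O(\epsilon^4)$ of the $E_*$ of the doubled model. Our bound on $\|\phi\|_*$, summed over the $n$ endpoints, gives $\int\mathcal E^2d\mathcal Q\le C$.

So the mean weight of the walks that cross a side wall is at most
$$C\Big(\int1_{\rm cross}\,e^{-2\eta\int V}d\mathcal Q\Big)^{1/2}.$$
By Donsker's theorem this vanishes when $\epsilon\to0$ and then $V\uparrow\infty$ outside $[0,L]$. In the latter limit $Z^V\to Z^L$. This proves the convergence of the kernel, and hence of its minors.

It remains to control the lower tail of the logarithm. We have
$$0\le\partial G_B(o,y)/\partial w_u\le\epsilon\,G(o,u)G(u,y),$$
with $V=0$. The resolvent identity bounds $G(o,u)$ by
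$$\phi^u(u)+C\epsilon\sum_{u'_1>u_1-\ell}\phi^u(u')\,\bar G(u-u').$$
This field has bounded norm and depends only on columns before $u$. By reflection, $G(u,y)$ has a similar bound depending only on columns after $u$. The two bounds are independent, so
$$\sum_{o,y}\mathbb E|\nabla_wG_B(o,y)|^2\le C\epsilon^2n\sum_{t=1}^m[t(m+1-t)]^{-1/2}\le C .$$

Put $\mathcal L=\log\det[a^{-1}G_B(I,J)]$. We need only consider endpoints with $\mathbb E\log K_T>-\infty$. Outside a set of such endpoints of arbitrarily small measure, the event $\{\mathcal L\ge-C,\ |\nabla\mathcal L|\le C\}$ has probability at least $3/4$.

Following [17], take the supremum of the tangent planes of $\mathcal L$ over this event. It is a convex $C$-Lipschitz minorant of $\mathcal L$, with median at least $-C$. By Talagrand's theorem [16], a convex Lipschitz function of independent bounded variables has Gaussian tails about its median, uniformly in their number. The negative part of $\mathcal L$ is therefore uniformly integrable, and Proposition 4 follows.

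## 5. The Determinant on the Torus

In this section the constants in $O(N)$ may depend on $\epsilon$. We write $\lesssim$ for an inequality up to an additive error that vanishes as $N\to\infty$ and then $\epsilon\to0$, uniformly for bounded $\zeta$ and $\nu$.

For real $\nu$, let $H^\nu$ be (1) with $p_\pm$ replaced by $p_\pm e^{\pm\nu\eta/v_1}$. Let $H_{\rm cyl}$ be (1) without the hopping between columns $N$ and $1$. By the estimate leading to (15), $H_{\rm cyl}$ has no eigenvalue near $E_0$. Put
$$u_\nu(\zeta)=\frac1{\mathcal V}\,\mathbb E\log\left|\frac{\det(z-H^\nu)}{\det(z-H_{\rm cyl})}\right|,\qquad \mathcal V=\frac{N^2a\eta}{v_1}.$$

**Upper bound.** Let $A_t$ be the diagonal block of $z-H$ on column $t$. The recursion $X_t=(A_t-p_+p_-X_{t-1})^{-1}$ is a contraction on an operator-norm ball of radius slightly larger than $1/p_+$. Take its periodic solution. With $\mathsf T$ the shift by one column,
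$$z-H=(1-p_-\mathsf T^{-1}X)\,X^{-1}\,(1-p_+X\mathsf T).$$

The first factor has determinant $1+o(1)$, since $\|p_-X\|<1$. The same recursion started from zero computes $\det(z-H_{\rm cyl})$, and approaches $X_t$ exponentially. So $\det X^{-1}=e^{O(N)}\det(z-H_{\rm cyl})$. The last factor has determinant $\det(1-\prod_tp_+X_t)$. Introducing $\nu$ does not change $X$.

For an $N\times N$ matrix, $\log|\det(1-M)|\le N\log2+\mathsf S(M)$. Divide the product into runs of $m$ factors and use subadditivity.

Each run is the first-passage kernel $G_{0,m}G_{m,m}^{-1}$ of the periodically continued cylinder. Here $G_{m,m}^{-1}$ is bounded, being $A_m$ minus two half-cylinder terms of the form $p_+p_-X$. By (15) the periodic identifications have a vanishing local effect as $N\to\infty$.

Remove the drift by a shift, and replace $G_{0,m}$ by its diagonal blocks of $n$ sites. By (9) and Proposition 3,
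$$u_\nu(\zeta)\lesssim\frac1{LT}\,\mathbb E\mathsf S\big(Ce^{(\operatorname{Re}\zeta+\nu)T}Z_T^L\big)+o_L(1),$$
where $C$ does not depend on $T$, and $o_L(1)\to0$ as $L\to\infty$ at fixed $T$. Then (10) gives
$$u_\nu(\zeta)\lesssim U(\operatorname{Re}\zeta+\nu). \tag{20}$$

**A large minor.** Fix a real $\mu$ and $\delta>0$. Take $T,L,k$ from (11), with $c=p_+c_0$.

Stack translates of $B$, along the vectors $(m,\lfloor mv_2/v_1\rfloor)$ and $(0,n)$, to form a planar region $\Omega$ in the torus. Leave out a slanted strip of width between $n$ and $2n$. Also leave out a band of columns around column $0$, whose width is large but bounded independently of $N$. Only $O(N)$ sites are omitted. The expansion in closed walks therefore gives
$$\log|\det(z-H_\Omega)|=\log|\det(z-H_{\rm cyl})|+O(N).$$

Let $I$ and $J$ contain $k$ sites at the two ends of each row of blocks. Put
$$f(\zeta)=\mathcal V^{-1}\,\mathbb E\log|\det G_\Omega(I,J)|.$$
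This function is subharmonic.

At $\zeta=\mu$, apply (19) to $\Omega$. Keep only the paths that run along a row of blocks and cross each junction once. Keep only the closed walks that lie in a single block. Each row then contributes an entry of a product of matrices $p_+^k\det G_B(\cdot,\cdot)$.

We restrict the crossing points to be at least $10$ apart and at least $\sqrt n$ from the walls. This removes a vanishing fraction of the at most $n^k/k!$ configurations. Now use (12), Proposition 4, Fatou's lemma and (11). They give deterministic $I$ and $J$, the same in each row, for which
$$f(\mu)\gtrsim U(\mu)-\delta. \tag{21}$$

**Opening the torus.** We claim that for complex $\zeta$, with $\varrho=k/L$,
$$u_\nu(\zeta)\gtrsim f(\zeta)+\varrho\nu. \tag{22}$$
We use two operations on a minor $\mathcal M$ of $z-H^\nu$. Each gives a new minor $\mathcal M'$ with $\mathbb E\log|\mathcal M|\ge\mathbb E\log|\mathcal M'|-C_\epsilon$.

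The first operation deletes the row and column of a site $x$. This extracts the coefficient of $w_x$, so (5) applies.

The second uses two sites $x,y$. Write
$$\mathcal M=c_{11}w_xw_y+c_{10}w_x+c_{01}w_y+c_{00}.$$
Let $\mathcal M^x_y$ be the minor without row $x$ and column $y$. The Desnanot–Jacobi identity says that
$$\epsilon^2\,\mathcal M^x_y\,\mathcal M^y_x=\pm(c_{10}c_{01}-c_{00}c_{11}).$$
By (5), at least one of $\mathcal M^x_y$ and $\mathcal M^y_x$ can serve as $\mathcal M'$. In the path expansion, one of the two sites becomes a sink and the other a source. We cannot choose which, but either will do.

For each height $j$ occurring in $J$, apply the second operation to the sites $(0,j)$ and $(0,j+2)$. Inside the band, draw a corridor from each point of $J$ to its sink, arriving from the left. Draw corridors from the sources, leaving to the right, to the points of $I$.

Both $I$ and $J$ are periodic apart from one gap of bounded length. They can therefore be matched in cyclic order by bounded upward displacements. If the band is wide enough, linear interpolation gives corridors that use only the steps $e_1,e_2$ and are not adjacent to one another.

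Delete every other site outside $\Omega$. In all we have made $O(N)$ operations. The path from each source, and the path to each sink, is now forced along its corridor. The remaining minor has modulus
$$e^{O(N)}\,|\det(z-H_\Omega)|\,|\det G_\Omega(I,J)|\,e^{\nu\eta N|I|/v_1}.$$
Since $|I|=kN/n+O(1)$, this proves (22).

**Complex energies.** The function
$$\mathcal H(\zeta)=U(\mu)+\varrho(\operatorname{Re}\zeta-\mu)-f(\zeta)$$
is superharmonic. Taking $\nu=\mu-\operatorname{Re}\zeta$ in (20) and (22) shows that $\mathcal H\gtrsim0$. By (21), $\mathcal H(\mu)\lesssim\delta$. The mean value inequality then shows that the average of $|\mathcal H|$ over any fixed disc centered at $\mu$ is $\lesssim\delta$.

By (22) with $\nu=0$, we have $u_0\gtrsim U(\mu)-\mathcal H$ wherever $\operatorname{Re}\zeta\ge\mu$. Cover a compact set by finitely many thin vertical strips, and take $\mu$ at the left side of each. Let $\delta\to0$, and then let the widths tend to zero. Together with (20), this gives
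$$u_0(\zeta)\to U(\operatorname{Re}\zeta)\quad\text{in }L^1_{\rm loc},$$
in the iterated sense of (3).

The measure $\Delta u_0/(2\pi)$ is the averaged counting measure of the eigenvalues in the $\zeta$ plane, divided by $\mathcal V$. Being positive, it converges against continuous test functions of compact support. By (4), $U$ is continuously differentiable, vanishes for $\mu\le1/24$, and satisfies
$$U''(\mu)=\frac1{\sqrt{1+2\pi^2(\mu-1/24)}}\qquad(\mu>1/24).$$
Finally, $\zeta-1/24=D^2(E_c-z)/\epsilon^4$ and $\mathcal V=N^2\epsilon^6/D^4$. This gives (3) and completes the proof of the Theorem.
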